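\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[On Two Theorems about Semicircular Random Variables]
{On Two Theorems about Operator-valued Semicircular Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of two theorems of Soltanifar. The first represents the Cauchy transform of any compactly supported probability measure on $\mathbb{R}$ through an operator-valued semicircular random variable built from its Jacobi coefficients. The second gives an atom at zero for a centered $M_n(\mathbb{C})$-valued semicircular random variable with nilpotent variance; we obtain the sharp lower bound $1/n$ for its mass.
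\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables are the limits in Voiculescu's central limit theorem for freeness with amalgamation~\cite{V}. Speicher~\cite{Sp} described their moments by noncrossing pairings, and Shlyakhtenko~\cite{Sh1} found them in the asymptotics of Gaussian band matrices. In~\cite{So}, Soltanifar proved two theorems on their scalar distributions. The principal one is a universality theorem: every compactly supported probability measure on $\mathbb{R}$ is the distribution, in a vector state, of a $B(\ell_2(\mathbb{N}))$-valued semicircular random variable whose first moment and variance are read off from the Jacobi coefficients of the measure \cite[Theorem 3.1]{So}. The other says that the distribution of a centered matrix-valued semicircular random variable with nilpotent variance has an atom at zero \cite[Theorem 4.1]{So}. This paper gives simpler proofs of both statements in full.

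The original proof of universality rests on the determinacy of the moment problem, the convergence of the Jacobi continued fraction, the existence of a semicircular random variable with any given completely positive variance, and the uniqueness theorem of Helton, Rashidi Far and Speicher~\cite{HRS}. The later work of Anshelevich and Williams~\cite{AW} offers another route: one constructs the variable on a Fock bimodule and compares its moments with the combinatorial formula for the moments of a measure in terms of its Jacobi coefficients \cite[Theorem 2.3 and Propositions 3.1, 3.3]{AW}. We need none of these results. Let $D$ be the diagonal part of the Jacobi matrix, $v$ its subdiagonal part, and $u$ the unilateral shift. Then
$$
s=D\otimes1+v\otimes u+v^*\otimes u^*
$$
is semicircular directly from the definition, and its action on the vectors $e_k\otimes e_k$ is the three-term recurrence of the orthogonal polynomials. These two facts prove the theorem (Theorem~\ref{th:rep}).

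The original proof of the atom theorem constructs a maximal projection in the kernel of a power of the variance $\eta$, using the Schwarz inequality and iterated square roots, and then splits the Cauchy transform by analytic continuation. We observe instead that $\eta(1)$ is singular, and that a probability measure with zero second moment is $\delta_0$ (Theorem~\ref{th:atom}). Much more is now known about the atom at zero when $\eta(b)=\sum_ja_jba_j$ with self-adjoint $a_j$; see Hoffmann, Mai and Speicher \cite[Theorem 4.3]{HMS}. Such a map is self-adjoint for the trace inner product, however, so it is nilpotent only if it is zero.

Our model is a concrete form, for variances $b\mapsto v^*bv$, of the known construction by creation and annihilation operators \cite{V,Sp,Sh2}, whose scalar case is Voiculescu's semicircular element $u+u^*$. It reflects the fact that semicircular distributions have constant operator-valued Jacobi parameters \cite[Propositions 3.11, 3.12]{AW}. A related factorization of moments, for variances $b\mapsto aba$, is used by Belinschi, Popa and Vinnikov~\cite{BPV}. What we add is the use of the vectors $e_k\otimes e_k$ in the first theorem and of the second moment in the other. Section~2 fixes the definitions, Section~3 treats the representation of the Cauchy transform, and Section~4 treats atoms.

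\section{Preliminaries}

Throughout, $\mu$ is a compactly supported probability measure on $\mathbb{R}$, and $\mathbb{C}^+$ is the open upper half-plane. The Cauchy transform of $\mu$ is
$$
G_\mu(\xi)=\int_{\mathbb{R}}\frac{d\mu(t)}{\xi-t}\qquad(\xi\in\mathbb{C}^+).
$$
We write $\{e_k\}_{k\geq1}$ for the standard basis of $\ell_2=\ell_2(\mathbb{N})$ and $u$ for the shift $ue_k=e_{k+1}$.

Let $M$ be multiplication by $t$ on $L^2(\mu)$, a bounded self-adjoint operator, and let $N=\dim L^2(\mu)\leq\infty$. The Gram--Schmidt process gives $N$ orthonormal polynomials $q_1=1,q_2,\dots$, where $q_k$ has degree $k-1$ and positive leading coefficient. They form a basis of $L^2(\mu)$, by the Weierstrass theorem. Since $M$ is self-adjoint and raises degrees by one, its matrix in this basis is tridiagonal.

\begin{definition}
The \emph{Jacobi coefficients} of $\mu$ are the numbers $\alpha_k\in\mathbb{R}$ and $\omega_k\geq0$ in the recurrence
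\begin{equation}\label{eq:rec}
Mq_k=\alpha_kq_k+\omega_k^{1/2}q_{k+1}+\omega_{k-1}^{1/2}q_{k-1}.
\end{equation}
Here $\omega_0=0$. If $N<\infty$, then also $\omega_N=0$, and we extend both sequences by zeros. Terms with a zero coefficient are omitted.
\end{definition}

These are the same numbers as in the monic form of the recurrence used in~\cite{So}. By \eqref{eq:rec}, all $|\alpha_k|$ and $\omega_k^{1/2}$ are at most $\|M\|$.

Next, let $B\subseteq A$ be a unital inclusion of $C^*$-algebras, and let $E:A\to B$ be a conditional expectation, that is, a positive unital $B$-bimodule map. Elements of $A$ are called $B$-valued random variables. The operator-valued Cauchy transform of a self-adjoint $a\in A$ is $G_a(b)=E((b-a)^{-1})$, defined for $b\in B$ with positive invertible imaginary part. For a state $\Phi$ on $B$, the \emph{distribution of $a$ in $\Phi$} is the probability measure $\nu$ on the spectrum of $a$ such that $\int f\,d\nu=\Phi(E(f(a)))$ for all continuous $f$. Thus $G_\nu(\xi)=\Phi(G_a(\xi1))$. When $B=M_n(\mathbb{C})$ and $\Phi$ is the normalized trace $\tr_n$, we denote this measure by $\mu_a$.

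A noncrossing pairing of $m$ points is the same thing as a balanced word $\pi$ of $m$ brackets. Given a linear map $\eta:B\to B$, define $\eta_\pi(b_1,\dots,b_{m-1})$ by placing $b_1,\dots,b_{m-1}$ in the gaps of $\pi$ and reading each matched pair of brackets as an application of $\eta$. For example, the words $(\,)(\,)$ and $((\,))$ give $\eta(b_1)b_2\eta(b_3)$ and $\eta(b_1\eta(b_2)b_3)$.

\begin{definition}
A self-adjoint $s\in A$ is \emph{semicircular with first moment $D\in B$ and variance $\eta$} if $x=s-D$ satisfies
\begin{equation}\label{eq:mom}
E(xb_1x\cdots b_{m-1}x)=\sum_{\pi}\eta_\pi(b_1,\dots,b_{m-1})\qquad(m\geq1,\ b_j\in B),
\end{equation}
where $\pi$ runs over the balanced words of length $m$. It is \emph{centered} if $D=0$.
\end{definition}

This is the standard description of the free central limit law by its moments~\cite{Sp}. It says that the only nonzero free cumulants of $s$ are $D$ and $\eta$. In particular, the $R$-transform of $s$ is $D+\eta(b)$, that is,
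\begin{equation}\label{eq:fun}
G_s(b)=\big(b-D-\eta(G_s(b))\big)^{-1}.
\end{equation}
Equation \eqref{eq:fun} will appear only in the remarks.

\section{Representation of the Cauchy Transform by Means of the Shift}

Let $H$ be a Hilbert space. We regard $B=B(H)$ as a subalgebra of $A=B(H\otimes\ell_2)$ through $b\mapsto b\otimes1$, and we define a conditional expectation $E:A\to B$ by compression:
\begin{equation}\label{eq:E}
\langle E(T)h,h'\rangle=\langle T(h\otimes e_1),h'\otimes e_1\rangle\qquad(h,h'\in H).
\end{equation}
In particular, $E(b\otimes w)=\langle we_1,e_1\rangle\,b$. The first result supplies the semicircular random variable.

\begin{proposition}\label{pro:model}
Let $D,v\in B(H)$ with $D=D^*$. Then
\begin{equation}\label{eq:s}
s=D\otimes1+v\otimes u+v^*\otimes u^*
\end{equation}
is semicircular with first moment $D$ and variance $\eta(b)=v^*bv$.
\end{proposition}

\begin{proof}
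Clearly $s=s^*$. For $x=v\otimes u+v^*\otimes u^*$, multiplying out gives
$$
E(xb_1x\cdots b_{m-1}x)=\sum_{\varepsilon\in\{1,*\}^m}
\langle u^{\varepsilon_1}\cdots u^{\varepsilon_m}e_1,e_1\rangle\;
v^{\varepsilon_1}b_1v^{\varepsilon_2}\cdots b_{m-1}v^{\varepsilon_m}.
$$
Read $*$ as an opening bracket and $1$ as a closing bracket. The operator $u$ raises the index of a basis vector, while $u^*$ lowers it and kills $e_1$. So the inner product is $1$ if the word $\varepsilon$ is balanced, and $0$ otherwise. In a balanced word, each matched pair contributes $v^*(\cdots)v=\eta(\cdots)$. This is \eqref{eq:mom}.
\end{proof}

We can now prove the universality theorem \cite[Theorem 3.1]{So}.

\begin{theorem}\label{th:rep}
Let $\mu$ be a compactly supported probability measure on $\mathbb{R}$, with Jacobi coefficients $\alpha_k$ and $\omega_k$. Define $D,v\in B(\ell_2)$ by
$$
De_k=\alpha_ke_k,\qquad ve_k=\omega_k^{1/2}e_{k+1}.
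$$
There is a self-adjoint $B(\ell_2)$-valued semicircular random variable $s$, with first moment $D$ and variance
$$
\eta(b)=v^*bv=(\omega_k^{1/2}\delta_{k+1,l})_{k,l=1}^\infty\;b\;(\omega_{k-1}^{1/2}\delta_{k,l+1})_{k,l=1}^\infty,
$$
such that the pure state $\rho(b)=\langle be_1,e_1\rangle$ satisfies
$$
G_\mu(\xi)=\rho(G_s(\xi1))\qquad(\xi\in\mathbb{C}^+).
$$
\end{theorem}

\begin{proof}
Take $s$ from Proposition~\ref{pro:model}, with $H=\ell_2$. By \eqref{eq:s},
$$
s(e_k\otimes e_k)=\alpha_k\,e_k\otimes e_k+\omega_k^{1/2}\,e_{k+1}\otimes e_{k+1}+\omega_{k-1}^{1/2}\,e_{k-1}\otimes e_{k-1}.
$$
Comparing with \eqref{eq:rec}, we see that the isometry $W:L^2(\mu)\to\ell_2\otimes\ell_2$ given by $Wq_k=e_k\otimes e_k$ satisfies $sW=WM$. Hence $(\xi-s)^{-1}W=W(\xi-M)^{-1}$, and by \eqref{eq:E},
\[
\rho(G_s(\xi1))=\langle(\xi-s)^{-1}Wq_1,Wq_1\rangle=\langle(\xi-M)^{-1}q_1,q_1\rangle=G_\mu(\xi).\qedhere
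\]
\end{proof}

\begin{remarks}
(i) Equation \eqref{eq:fun} can also be read off from the model. As a block matrix on $H\oplus H\oplus\cdots$,
$$
s=\begin{pmatrix}D&v^*&&\\ v&D&v^*&\\ &v&D&\ddots\\ &&\ddots&\ddots\end{pmatrix}.
$$
Deleting the first row and column leaves $s$ again. The Schur complement formula for the upper left block of $(b-s)^{-1}$ is therefore $G_s(b)=(b-D-v^*G_s(b)v)^{-1}$.

(ii) The finite dimensional version \cite[Proposition 3.1]{So} follows as well. Let $P_n$ project onto the span of $e_1,\dots,e_n$, and put $s_n=(P_n\otimes1)s(P_n\otimes1)$. By Proposition~\ref{pro:model}, the restriction of $s_n$ to $\mathbb{C}^n\otimes\ell_2$ is an $M_n(\mathbb{C})$-valued semicircular random variable. Since $s_n\to s$ strongly and $\|(\xi-s_n)^{-1}\|\leq1/\operatorname{Im}\xi$, the difference
$$
(\xi-s_n)^{-1}-(\xi-s)^{-1}=(\xi-s_n)^{-1}(s_n-s)(\xi-s)^{-1}
$$
tends strongly to zero. Hence $\langle G_{s_n}(\xi1)e_1,e_1\rangle\to G_\mu(\xi)$. Reversing the basis of $\mathbb{C}^n$ gives the variant with $e_n$ in place of $e_1$.

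(iii) As in~\cite{So}, expectations are not required to be faithful. In fact, unless $\mu$ is a point mass, the variance in Theorem~\ref{th:rep} cannot be realized with a faithful expectation. In any realization, $y=P_1(s-D)$ satisfies $E(y^*y)=\eta(P_1)=0$ and $E(yy^*)=\omega_1P_1\neq0$.
\end{remarks}

\section{Atoms of Distributions with Nilpotent Variance}

The atom theorem \cite[Theorem 4.1]{So} depends on the semicircular random variable only through the identity $E(s^2)=\eta(1)$, so we state it in that generality.

\begin{theorem}\label{th:atom}
Let $\eta:M_n(\mathbb{C})\to M_n(\mathbb{C})$ be a nilpotent positive linear map, and let $s$ be a self-adjoint $M_n(\mathbb{C})$-valued random variable with $E(s^2)=\eta(1)$. Then
$$
\mu_s(\{0\})\geq\frac{\dim\ker\eta(1)}{n}\geq\frac1n.
$$
In particular, this holds for every centered $M_n(\mathbb{C})$-valued semicircular random variable with nilpotent variance $\eta$.
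\end{theorem}

\begin{proof}
If the positive matrix $\eta(1)$ were invertible, then $\eta(1)\geq c1$ for some $c>0$. Positivity of $\eta$ would give $\eta^m(1)\geq c^m1$ for all $m$, contrary to nilpotency. Thus $d=\dim\ker\eta(1)\geq1$.

Choose an orthonormal basis $f_1,\dots,f_n$ of $\mathbb{C}^n$ whose first $d$ vectors lie in $\ker\eta(1)$, and let $\nu_j$ be the distribution of $s$ in the state $b\mapsto\langle bf_j,f_j\rangle$. The average of these states is $\tr_n$, so $\mu_s=\frac1n\sum_{j=1}^n\nu_j$. For $j\leq d$,
$$
\int_{\mathbb{R}}t^2\,d\nu_j(t)=\langle\eta(1)f_j,f_j\rangle=0,
$$
and so $\nu_j=\delta_0$. Hence $\mu_s(\{0\})\geq d/n$. The last assertion follows from \eqref{eq:mom} with $m=2$.
\end{proof}

We close with two comments on the mass of the atom. Here $e_{kl}$ denote the matrix units. For the examples we use the fact that every completely positive map on $M_n(\mathbb{C})$ is the variance of a centered semicircular random variable \cite[Theorem 4.3.1]{Sp}.

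\begin{remarks}
(i) The bound $1/n$ is attained by a semicircular random variable for every $n$. The map $\eta(b)=b_{nn}(1-e_{nn})$ is completely positive, and $\eta^2=0$. With $D=0$, equation \eqref{eq:fun} forces
$$
G_s(\xi1)=\frac{1}{\xi-\xi^{-1}}(1-e_{nn})+\frac1\xi\,e_{nn},
\qquad\text{so}\qquad
\mu_s=\frac1n\delta_0+\frac{n-1}{2n}(\delta_{-1}+\delta_1).
$$
The case $n=2$ is an example of Speicher recorded in~\cite{So}.

(ii) Let $m$ be minimal with $\eta^m=0$, and let $q$ be the largest projection annihilated by $\eta^{m-1}$. The proof in~\cite{So} ends with the formula $\mu_s(\{0\})=\tr_n(1-q)$, which is not part of the theorem stated there. Theorem~\ref{th:atom} implies the inequality $\mu_s(\{0\})\geq\tr_n(1-q)$. Indeed, the range projection $p$ of $\eta(1)$ is dominated by a multiple of $\eta(1)$, so $\eta^{m-1}(p)=0$ and $p\leq q$. Equality can fail. For $\eta(b)=b_{22}e_{11}$ on $M_3(\mathbb{C})$, we have $m=2$ and $\tr_3(1-q)=\tr_3(e_{22})=1/3$, whereas Theorem~\ref{th:atom} gives $\mu_s(\{0\})\geq2/3$.
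\end{remarks}

\end{document}
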